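\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\setlist[enumerate]{label=\roman*)}

\title[A converse theorem for Hamiltonian descent]{A converse to the almost sure convergence of stochastic Hamiltonian descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convergence proofs for momentum methods often rest on a Hamiltonian, the objective plus a kinetic energy, that cannot increase along the underlying differential equation. We show that this structure is necessary. We consider smooth methods in dimension $d\ge4$ whose velocity is a function of a finite-dimensional internal state, updated on the same time scale as the iterates, and which satisfy three non-degeneracy conditions. Every such method either has a lower semicontinuous kinetic energy, or is trapped away from stationarity on an $L$-smooth objective whose only stationary point is a non-degenerate minimum. The trap works with exact gradients and all sufficiently small step sizes. For methods with fading memory, a kinetic energy exists if and only if, after adding any positive multiple of an SGD step, bounded runs converge almost surely to stationarity on all smooth problems with locally bounded, locally Lipschitz noise. For smoothly clipped momentum with Rayleigh or linear friction no extra step is needed, and the criterion is explicit: the gradient must be left unclipped, and the map applied to the momentum must be the gradient of a convex function.
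\end{abstract}

\maketitle

\section{Introduction}
We study first-order methods for the problem
\[
\min_{q\in\R^d}F(q),
\]
where $F$ is smooth but need not be convex. At the iterate $q_k$ a method receives an estimate $g_k$ of $\nabla F(q_k)$, typically a stochastic gradient $\nabla f(q_k,\xi_k)$. Stochastic gradient descent (SGD) steps along $-g_k$. Most methods in use first pass $g_k$ through momentum buffers, preconditioners and clipping maps, and one would like to know which of these combinations can be trusted.

Williamson and Stillfjord \cite{WS} identified a family that can. SGD with momentum and its normalized and soft-clipped variants are instances of
\begin{equation}\label{eq:shd}
\begin{aligned}
p_{k+1}&=p_k-\alpha_kg_k-\alpha_k\gamma\nabla\varphi(p_k),\\
q_{k+1}&=q_k+\alpha_k\nabla\varphi(p_{k+1}),
\end{aligned}
\end{equation}
with a convex, coercive kinetic energy $\varphi$. The Hamiltonian $H=F+\varphi$ does not increase along the limiting differential equation. From this they deduce almost sure convergence to the stationary points of $F$, under growth, smoothness and moment conditions and a condition on the critical values. The friction $\gamma>0$ does not have to be tuned to the curvature of $F$.

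Their theorem raises a converse question. Is the Hamiltonian only a convenient tool, or must every method with such a guarantee have one? A larger class of convergent methods could conceivably exist, each requiring a Lyapunov function that depends on $F$ in a complicated way. We show that, under mild assumptions, it does not.

\subsection{General momentum methods}
By a \emph{method} we mean a pair of maps $A:\R^n\times\R^d\to\R^n$ and $B:\R^n\to\R^d$. The first updates an internal state $s\in\R^n$, and the second turns that state into a velocity. The iterates $z_k=(s_k,q_k)$ are given by $s_0=0$ and
\begin{equation}\label{eq:scheme}
\begin{aligned}
s_{k+1}&=s_k+\alpha_kA(s_k,g_k),\\
q_{k+1}&=q_k+\alpha_kB(s_{k+1})-\varepsilon\alpha_kg_k.
\end{aligned}
\end{equation}
The method itself corresponds to $\varepsilon=0$, while $\varepsilon>0$ adds an SGD step. For $\varepsilon=0$ and exact gradients, \eqref{eq:scheme} is an implicit-explicit Euler discretization of
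\begin{equation}\label{eq:ode}
\dot z=X_F(z),\qquad X_F(s,q)=\bigl(A(s,\nabla F(q)),\,B(s)\bigr).
\end{equation}
As in \eqref{eq:shd}, the state and the position share one time scale. In terms of the usual momentum parameters, $1-\beta_k$ is proportional to $\alpha_k$. Two families should be kept in mind.
\begin{enumerate}
\item \emph{Moving averages.} The state consists of exponential moving averages of functions of $g$. Adam without bias correction has $s=(m,v)$ and, coordinatewise,
\[
A=\bigl(a(g-m),\,b(g^2-v)\bigr),\qquad B=-m/\sqrt{v+\epsilon_0}.
\]
Here $a,b,\epsilon_0>0$, and we extend $(v+\epsilon_0)^{-1/2}$ from $v\ge0$ to a smooth positive function on $\R$.
\item \emph{Clipped momentum.} Here $s=p\in\R^d$ and
\begin{equation}\label{eq:clip}
A(p,g)=-\Psi(g)-R(p),\qquad B(p)=\Phi(p),
\end{equation}
where $\Psi$ clips the gradient, $\Phi$ clips the momentum and $R$ is a friction. We recover \eqref{eq:shd} with $\Psi=\mathrm{id}$, $\Phi=\nabla\varphi$ and $R=\gamma\Phi$.
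\end{enumerate}

\section{Contributions}
Our results concern smooth methods in dimension $d\ge4$ that come to rest when the gradient vanishes, drift downhill on a gentle slope, and can be accelerated in $d$ independent directions (Assumption~\ref{ass:basic}). We prove the following.
\begin{itemize}
\item Every such method either has a kinetic energy or has a \emph{trap}, and never both (Theorem~\ref{thm:main}). In a trap, the iterates remain bounded and $\|\nabla F(q_k)\|$ stays above a positive constant, for an open set of initial points and all sufficiently small step sizes and gradient errors. The objective is $L$-smooth and coercive and satisfies the Polyak--\L ojasiewicz inequality.
\item For methods with fading memory, such as moving averages, a kinetic energy exists if and only if bounded runs of \eqref{eq:scheme} converge almost surely to stationarity, for every $\varepsilon>0$ and every problem satisfying Assumption~\ref{ass:problem} (Theorem~\ref{thm:fading}).
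\item Within the family \eqref{eq:clip}, with non-degenerate clipping maps and Rayleigh or linear friction, this convergence property holds for $\varepsilon=0$ if and only if $\Psi=\mathrm{id}$ and $\Phi=\nabla\varphi$ with $\varphi$ convex and coercive (Theorem~\ref{thm:clip}). The form of \eqref{eq:shd} is thus forced. For example, composing two soft clipping maps that are each safe can produce a trap.
\end{itemize}
The trapping objective depends on the method, and we claim neither convexity nor a bound on its smoothness constant. The results therefore do not conflict with guarantees for convex problems, for parameters tuned to $L$, or for a fixed momentum parameter with vanishing steps. Methods whose velocity depends directly on $g_k$, other than through the $\varepsilon$-term, are not covered.

\section{Outline}
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} contains the assumptions, the theorems and the main steps of the argument, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:analysis} contains the proofs. They use two lemmas from Appendix~\ref{app:aux}.

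\section{Related works}\label{sec:related}
We first discuss sufficient conditions for convergence, then examples of failure, and finally converse theorems in control theory and the tools that we borrow.

\subsection{Hamiltonian dynamics}
General kinetic energies were studied in deterministic optimization by Maddison et al.\ \cite{Maddison}. Besides \cite{WS}, energy functions give almost sure convergence of Adam in \cite{BB}, and convergence of nonsmooth momentum methods in \cite{XHT}. Both papers use the time scale of \eqref{eq:scheme}. Chen et al.\ \cite{Chen} and Liang et al.\ \cite{Liang} observe that many practical optimizers have a dissipative Hamiltonian form, and use this to design new ones. Dissipativity and passivity serve a similar purpose in \cite{HL,MF}. All of these works use the structure as a sufficient condition.

\subsection{Examples of non-convergence}
The heavy ball method can cycle on strongly convex functions \cite{LRP,GTD}. These cycles come from the discretization, since its differential equation is dissipative. Other failures are caused by fluctuating gradients, as for Adam \cite{Reddi} and clipped SGD \cite{Koloskova}. Our traps need neither large steps nor noise, and one construction covers all methods without a kinetic energy.

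\subsection{Converse passivity theorems}
In the language of Willems \cite{Willems}, a kinetic energy is a storage function, and a method that has one is passive from the force $-g$ to the velocity. Lemma~\ref{lem:willems} below is his construction. The closest antecedents of Theorem~\ref{thm:main} state that a system must be passive if it is stable in feedback with every passive environment. This was shown for linear time-invariant systems by Colgate and Hogan \cite{CH}, and for a class of linear time-varying systems by Khong and van der Schaft \cite{KS}. Stramigioli \cite{Stramigioli} showed that a suitable passive environment can extract arbitrarily much energy from a nonlinear system that is not passive.

The environments in these results may have dynamics of their own. An optimizer faces only the gradient of one fixed function of its position. The work in this paper is to show that this smaller class of environments already detects every failure of passivity, and does so through an attractor. We are not aware of an earlier result of this kind.

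\subsection{Tools}
The attractor is a homoclinic loop to a saddle-node, a classical source of stable oscillations \cite{Shilnikov}. We verify its stability with an argument of Conley \cite{Conley}. Defining a potential by prescribing its value and gradient along embedded trajectories is a device also used by Tao \cite{Tao}. The almost sure convergence statements use the ODE method in the form given by Bena\"im \cite{Benaim}.

\section{Analysis}\label{sec:analysis}
\subsection{Brief overview}
We first forget the objective and regard the gradient as a freely chosen input. A method without a kinetic energy can then be made to gain height, starting from rest. By moving it slowly, we can also carry it anywhere while losing almost no height. These two manoeuvres combine into a closed circuit. We perturb the circuit until it does not cross itself, so that the input along it becomes the gradient of a function. The circuit is routed through a saddle-node, which makes it attracting however unstable its other parts are. A small tilt then removes the stationary point and leaves a trap.

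\subsection{Setting}
Smooth means $C^\infty$, primes on maps denote Jacobians, and $\|\cdot\|$ is the Euclidean norm. A matrix is \emph{stable} if its eigenvalues have negative real parts.

\subsubsection{Basic assumptions}
We write $J=\partial_sA(0,0)$, $E=\partial_gA(0,0)$ and $C=B'(0)$.

\begin{assumption}\label{ass:basic}
We have $d\ge4$, the maps $A$ and $B$ are smooth, $A(0,0)=0$ and $B(0)=0$. Moreover:
\begin{enumerate}
\item \emph{(Coming to rest)} $J$ is stable, and every solution of $\dot s=A(s,0)$ tends to $0$.
\item \emph{(Downhill drift)} The matrix $M=CJ^{-1}E$ satisfies $\langle g,Mg\rangle>0$ for $g\ne0$.
\item \emph{(Steering)} For each $s$, the accelerations $B'(s)A(s,g)$, $g\in\R^d$, do not all lie in one affine hyperplane.
\end{enumerate}
\end{assumption}

Under a small constant gradient $g$ the velocity settles at $-Mg+O(\|g\|^2)$, which explains ii). Adam satisfies the assumption when $d\ge4$. There $M=\epsilon_0^{-1/2}I$, and the accelerations at $g$ and $-g$ differ by an invertible linear function of $g$.

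An \emph{input} is a measurable family $(\nu_t)$ of probability measures supported in a common ball of $\R^d$. One may think of $\nu_t$ as the law of the stochastic gradient at time $t$. We denote its mean by $\bar g(t)$. An input is \emph{ordinary} if each $\nu_t$ is a point mass, and we then identify it with a function $g(t)$. A \emph{motion} is a solution on an interval $[0,T]$ of
\[
\dot s=\int A(s,g)\,\nu_t(\mathrm{d}g),\qquad \dot q=B(s),
\]
and its \emph{ascent} is
\[
W=\int_0^T\langle\bar g(t),B(s(t))\rangle\dd t.
\]
The motion starts \emph{at rest} if $s(0)=0$. A solution of \eqref{eq:ode} is a motion with $W=F(q(T))-F(q(0))$.

\begin{definition}\label{def:ham}
The method is \emph{Hamiltonian} if it has a \emph{kinetic energy}, that is, a lower semicontinuous function $\varphi:\R^n\to[0,\infty]$ with $\varphi(0)=0$ such that every motion satisfies
\begin{equation}\label{eq:diss}
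\varphi(s(T))+W\le\varphi(s(0)).
\end{equation}
\end{definition}

\begin{remark}
By \eqref{eq:diss}, $H=F+\varphi$ is non-increasing along \eqref{eq:ode} for every $F$, and $\varphi$ is finite at all states reachable from rest. If $\varphi$ is smooth and $A=A_0(s)+A_1(s)g$, then \eqref{eq:diss} forces $B=-A_1^\top\nabla\varphi$ and $\langle\nabla\varphi,A_0\rangle\le0$. The system \eqref{eq:ode} then reads $\dot s=A_1\nabla_qH+A_0$, $\dot q=-A_1^\top\nabla_sH$, which is the reason for the name.
\end{remark}

\begin{definition}\label{def:trap}
A \emph{trap} consists of a smooth function $F$, a compact set $K\subset\R^{n+d}$ and a number $\delta>0$ with the following properties.
\begin{enumerate}
\item $F(q)=\frac12\|q\|^2$ outside a compact set, and the only stationary point of $F$ is a non-degenerate minimum.
\item $\|\nabla F(q)\|\ge\delta$ for all $(s,q)\in K$.
\item The iterates \eqref{eq:scheme} stay in $K$ whenever $\|q_0\|\le\delta$, $0\le\varepsilon\le\delta$, and
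\[
0\le\alpha_k\le\delta,\qquad\|g_k-\nabla F(q_k)\|\le\delta\qquad\text{for all }k.
\]
\end{enumerate}
\end{definition}

By i) and compactness, $\nabla F$ is Lipschitz continuous and $\|\nabla F\|^2\ge c(F-\min F)$ for some $c>0$. Gradient descent with a small constant step therefore converges linearly on $F$ from every initial point.

\subsubsection{Setting 1}
The main theorem needs only Assumption~\ref{ass:basic}. For the characterizations of almost sure convergence we consider two settings. The first includes all methods with $A(s,g)=Js+a(g)$ and $J$ stable.

\begin{assumption}[Fading memory]\label{ass:fading}
For every $r>0$ there are $c,\lambda>0$ with the following property. If two states $s,\tilde s$ start in the ball of radius $r$ and are driven by the same input, supported in the ball of radius $r$, then they exist for all $t\ge0$ and
\[
\|s(t)\|\le c,\qquad\|s(t)-\tilde s(t)\|\le ce^{-\lambda t}\|s(0)-\tilde s(0)\|.
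\]
\end{assumption}

\subsubsection{Setting 2}
The second setting contains the soft clipping schemes of \cite{WS}, which need not have fading memory.

\begin{assumption}[Clipped momentum]\label{ass:clip}
We have $d\ge4$, and the method is given by \eqref{eq:clip} with $R=\gamma\Phi$ or $R(p)=\gamma p$, where $\gamma>0$. The maps $\Psi$ and $\Phi$ are smooth and vanish at $0$. Moreover, $\Psi'(0)=I$, the matrix $\Phi'(p)$ is invertible for every $p$, and $\langle p,\Phi(p)\rangle>0$ and $\langle p,\Phi'(0)p\rangle>0$ for $p\ne0$.
\end{assumption}

\subsubsection{Problems and step sizes}
\begin{assumption}\label{ass:problem}
The objective $F$ is smooth, and $g_k=\nabla f(q_k,\xi_k)$ with independent, identically distributed $\xi_k$ and $\E[\nabla f(q,\xi)]=\nabla F(q)$. On each compact set, $\nabla f(\cdot,\xi)$ is bounded and Lipschitz continuous, uniformly in $\xi$. The step sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
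\end{assumption}

This covers exact gradients and mini-batches from a finite sum of smooth losses. We call \eqref{eq:scheme}, for a given $\varepsilon$, \emph{reliable} if for every $q_0$ and whenever Assumption~\ref{ass:problem} holds,
\[
\nabla F(q_k)\to0\quad\text{almost surely on the event }\Bigl\{\sup_k\|z_k\|<\infty\Bigr\}.
\]
Boundedness is a separate question. For \eqref{eq:shd}, sufficient conditions are given in \cite{WS}.

\subsection{Results and outline of proof}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:basic}, exactly one of the following holds: the method is Hamiltonian, or it has a trap.

In the second case, if $A$ is affine in $g$, the trap can be chosen to withstand noise of any finite variance in the following sense. There is $c>0$ such that, for $\varepsilon=0$, $\|q_0\|\le\delta$, deterministic steps $\alpha_k\ge0$ and conditionally unbiased $g_k$ with conditional variance at most $\sigma^2$,
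\begin{equation}\label{eq:prob}
\mathbb{P}(z_k\in K\text{ for all }k)\ge1-c(1+\sigma^2)\sum_k\alpha_k^2.
\end{equation}
\end{theorem}

Thus one overshoot of the initial value, on any objective, reveals a permanent failure on another:

\begin{corollary}\label{cor:overshoot}
Under Assumption~\ref{ass:basic}, the method has a trap if and only if, for some smooth $F$, some solution of \eqref{eq:ode} that starts at rest satisfies $F(q(t))>F(q(0))$ at some time $t>0$.
\end{corollary}

\begin{theorem}\label{thm:fading}
Under Assumptions~\ref{ass:basic} and \ref{ass:fading}, the scheme \eqref{eq:scheme} is reliable for every $\varepsilon>0$ if and only if the method is Hamiltonian.
\end{theorem}

The role of $\varepsilon>0$ is to make the dissipation strict. In Setting 2 the friction does this.

\begin{theorem}\label{thm:clip}
Under Assumption~\ref{ass:clip}, the following are equivalent:
\begin{enumerate}
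\item The scheme \eqref{eq:scheme} is reliable for $\varepsilon=0$.
\item The method has no trap.
\item $\Psi=\mathrm{id}$, and $\Phi=\nabla\varphi$ for a strictly convex, coercive function $\varphi$.
\end{enumerate}
\end{theorem}

The implication from iii) to i) is in essence known \cite{WS,XHT}. The necessity of iii) is the new part.

\begin{remark}
Let $\Phi_1(p)=p/\sqrt{1+\|p\|^2}$ and $\Phi_2(p)=(\tanh p_i)_i$. Each is the gradient of a convex function and gives a reliable method with $\Psi=\mathrm{id}$. Their composition $\Phi=\Phi_1\circ\Phi_2$ also satisfies Assumption~\ref{ass:clip}. However, with $\tau=\Phi_2(p)$,
\[
\partial_j\Phi_i(p)=-\tau_i\tau_j(1-\tau_j^2)(1+\|\tau\|^2)^{-3/2},\qquad i\ne j,
\]
which is not symmetric. So clipping the momentum first by coordinates and then by norm creates a trap for every $\gamma>0$. The same is true of $\Psi=\Phi_1$, $\Phi=\mathrm{id}$, where the gradient is clipped before it enters the momentum.
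\end{remark}

The proof of Theorem~\ref{thm:main} begins with a reformulation of Definition~\ref{def:ham}.

\begin{lemma}[Willems]\label{lem:willems}
A smooth method is Hamiltonian if and only if $W\le0$ for every motion that starts at rest.
\end{lemma}

Assumption~\ref{ass:basic} is in force for the rest of this section. Write $q=(x,u)\in\R^{d-1}\times\R$ and $y=(s,x)$. Near the origin we use the objective
\[
F_0(x,u)=\frac\kappa2\|x\|^2-u\|x\|^2-\frac{u^3}3,\qquad\text{for which}\quad\partial_uF_0=-\|q\|^2.
\]
Orbits approach and leave the origin through two horns
\[
\cC^\pm=\{(y,u):\ 0<\pm u<r_0,\ |y-u^2\hat y|_*<\theta u^2\}.
\]

\begin{lemma}[Saddle-node]\label{lem:local}
There are $\kappa,\theta,r_0>0$, a vector $\hat y$ and an inner product norm $|\cdot|_*$ such that the flow of $X_{F_0}$ has the following properties.
\begin{enumerate}
\item On $\overline{\cC^\pm}\setminus\{0\}$ we have $\dot u>0$ and $\frac{\mathrm{d}}{\mathrm{d}t}F_0(q)<0$, and $X_{F_0}$ points strictly inwards where $|y-u^2\hat y|_*=\theta u^2$. In particular, orbits in $\cC^-$ remain there and tend to $0$.
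\item One orbit $z^+$ tends to $0$ as $t\to-\infty$ and lies in $\cC^+$ until $u=r_0$. There is a neighbourhood $U$ of $0$ such that every solution that lies in $U$ for all $t\le0$ is zero or a time shift of $z^+$.
\end{enumerate}
\end{lemma}

The central step leads the outgoing orbit back into the incoming horn.

\begin{proposition}[Closing the loop]\label{prop:loop}
If the method is not Hamiltonian, there are a smooth function $G$, equal to $F_0$ near $0$, and an orbit $z=(s,q)$ of $X_G$ such that:
\begin{enumerate}
\item $z=z^+$ for $t\le0$, $z(t)\in\cC^-$ for large $t$, and $z(t)\to0$ as $t\to\infty$;
\item $q:\R\to\R^d\setminus\{0\}$ is injective, and $\dot q$ and $\nabla G(q)$ never vanish.
\end{enumerate}
\end{proposition}

Put $\Lambda=z(\R)\cup\{0\}$ and $\Gamma=q(\R)\cup\{0\}$, and let $\phi_t$ be the flow of $X_G$.

\begin{lemma}[Stability]\label{lem:stable}
Every neighbourhood of $\Lambda$ contains an open, forward invariant neighbourhood $\mathcal O$ of $\Lambda$ on which $\operatorname{dist}(\phi_t(\cdot),\Lambda)\to0$ uniformly as $t\to\infty$.
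\end{lemma}

\begin{lemma}[One stationary point]\label{lem:global}
There are $\mu_0>0$ and smooth functions $F^\mu=F^0-\mu u\chi(q)$, with $\chi\in C_c^\infty(\R^d)$, such that $F^0-G$ is constant near $\Gamma$. For $0<\mu\le\mu_0$, the function $F^\mu$ satisfies Definition~\ref{def:trap}.i), with a minimizer $q_*\notin\Gamma$ that does not depend on $\mu$.
\end{lemma}

The trap consists of $F^\mu$, for small $\mu>0$, and a neighbourhood of $\Lambda$.

\section{Conclusions}\label{sec:conclusions}
For smooth, non-degenerate methods of the form \eqref{eq:scheme} in dimension at least four, convergence on all smooth objectives requires a Lyapunov function of the form $F(q)+\varphi(s)$, with one $\varphi$ for all $F$. Nothing is lost by restricting the design of such methods to dissipative Hamiltonian systems in the sense of Definition~\ref{def:ham}. We leave open the dimensions $d\le3$, velocities that depend directly on the gradient, and the corresponding characterization for convex objectives.

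\appendix

\section{Analysis}\label{app:analysis}
Assumption~\ref{ass:basic} holds throughout Sections~\ref{app:motions}--\ref{app:trap}. Cutoff functions are smooth with values in $[0,1]$.

\subsection{Motions}\label{app:motions}
\begin{proof}[Proof of Lemma~\ref{lem:willems}]
If a kinetic energy exists, then \eqref{eq:diss} gives $W\le-\varphi(s(T))\le0$ for motions from rest. Conversely, let $\varphi(s)$ be the supremum of the ascents of all motions starting in the state $s$, with $T=0$ allowed. Then $\varphi\ge0$, and $\varphi(0)=0$ by hypothesis. The input of a motion also generates motions from all nearby states, and their ascents vary continuously. Hence $\varphi$ is lower semicontinuous. Concatenating motions gives \eqref{eq:diss}.
\end{proof}

We say that a motion is \emph{approximated} by others if they have the same initial point and time interval, converge to it uniformly, and their ascents converge to its ascent. By Gr\"onwall's inequality, uniformly bounded ordinary inputs that converge in $L^1$ give such an approximation. We also use the relaxation theorem \cite[Chapters IV and VI]{Warga}: \emph{every motion can be approximated by motions with smooth ordinary inputs}. This form follows from the usual one by treating the ascent as an extra state variable and mollifying the input.

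Since $\dot q=B(s)$, the positions in any approximation converge in $C^1$. In particular, the property that $q$ is an embedding is preserved.

\begin{lemma}\label{lem:generic}
Every motion with $\dot q(0)\ne0$ can be approximated by motions with smooth ordinary inputs for which $q:[0,T]\to\R^d$ is an embedding.
\end{lemma}

\begin{proof}
We may assume that the given input $g$ is smooth and ordinary. By the steering condition and compactness, there are $g^1,\dots,g^N$ such that the points $B'(s)A(s,g^i)$ affinely span $\R^d$ for all $s$ in a neighbourhood of $s([0,T])$. For $\lambda\in\R^N$ put
\[
A^\lambda(t,s)=A(s,g(t))+\sum_{i=1}^N\lambda_i\bigl(A(s,g^i)-A(s,g(t))\bigr).
\]
If $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$, this is the drift under a mixture of $g(t),g^1,\dots,g^N$. We have
\[
B'(s)A^\lambda(t,s)=B'(s)A^0(t,s)+P(t,s)\lambda,
\]
where $P$ is surjective. Let $P^+=P^\top(PP^\top)^{-1}$.

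Fix a small $\eta>0$ and let $\bar\lambda=(\eta,\dots,\eta)$. The motion $(\bar s,\bar q)$ with these constant weights is close to the given one. As $d\ge3$, there are smooth embeddings $\tilde q$ arbitrarily close to $\bar q$ in $C^2$ \cite{Whitney}. Since $\dot q(0)\ne0$, we can compose $\tilde q$ with an affine map close to the identity so that it has the same initial position and velocity as $\bar q$. Now solve $\dot s=A^{\lambda(t,s)}(t,s)$ from the given initial state, where
\[
\lambda(t,s)=\bar\lambda+P^+(t,s)\bigl(\ddot{\tilde q}(t)-B'(s)A^{\bar\lambda}(t,s)\bigr).
\]
For $\tilde q=\bar q$ the solution is $\bar s$, with weights $\bar\lambda$. So if $\tilde q$ is close enough to $\bar q$, the solution exists on $[0,T]$, is close to $\bar s$, and has admissible weights close to $\bar\lambda$. By construction $\frac{\mathrm{d}}{\mathrm{d}t}B(s)=\ddot{\tilde q}$, so the position of this motion is exactly $\tilde q$. A second application of the relaxation theorem completes the proof.
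\end{proof}

\subsection{The saddle-node}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $E_x$ consist of the first $d-1$ columns of $E$, and $C_x$ of the first $d-1$ rows of $C$. The block $M_{xx}=C_xJ^{-1}E_x$ of $M$ has a positive definite symmetric part. It is therefore invertible, and its eigenvalues $\lambda_j$ have positive real parts. Put
\[
S=\begin{pmatrix}J&\kappa E_x\\C_x&0\end{pmatrix}.
\]
Away from the spectrum of $J$,
\[
\det(\lambda-S)=\det(\lambda-J)\det\bigl(\lambda-\kappa C_x(\lambda-J)^{-1}E_x\bigr).
\]
As $\kappa\to0$, $n$ eigenvalues of $S$ tend to those of $J$. With $\lambda=\kappa\lambda'$, the second factor becomes $\kappa^{d-1}\det(\lambda'+M_{xx}+O(\kappa))$. By Rouch\'e's theorem, the other eigenvalues are $-\kappa(\lambda_j+o(1))$. Fix $\kappa$ so that $S$ is stable, and choose an inner product with $\langle v,Sv\rangle_*\le-\lambda_0|v|_*^2$, where $\lambda_0>0$.

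Since $M_{xx}$ is invertible, there is a vector $\hat g=(\kappa\hat x,-1)$ with $M\hat g=-\omega e_d$ for some $\omega\in\R$. Here $e_1,\dots,e_d$ is the standard basis. We have $\omega=\langle\hat g,M\hat g\rangle>0$. Set
\begin{equation}\label{eq:hat}
\hat s=-J^{-1}E\hat g,\qquad\hat y=(\hat s,\hat x),\qquad\text{so that}\quad C\hat s=\omega e_d.
\end{equation}
As $\nabla F_0=((\kappa-2u)x,\,-\|x\|^2-u^2)$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
\dot y=S(y-u^2\hat y)+O(\|y\|^2+|u|\,\|y\|+u^4).
\end{equation}
Let $v=y-u^2\hat y$, and suppose that $|v|_*\le\theta u^2$ with $\theta\le1$. Then
\[
\dot q=u^2\bigl(\omega e_d+O(\theta+|u|)\bigr),\qquad
\nabla F_0=u^2\bigl(\hat g+O(\theta+|u|)\bigr),
\]
and $\dot v=Sv+O(|u|^3)$. For small $\theta$ and $r_0$ this yields $\dot u\ge\omega u^2/2$ and $\frac{\mathrm{d}}{\mathrm{d}t}F_0\le-\omega u^4/2$. Where $|v|_*=\theta u^2\neq0$, we get
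\[
\frac{\mathrm{d}}{\mathrm{d}t}\bigl(|v|_*-\theta u^2\bigr)\le-\lambda_0\theta u^2+O(|u|^3)<0
\]
after decreasing $r_0$. This proves i).

The linearization at $0$ has one zero eigenvalue, with the $u$-axis as eigenspace, and its other eigenvalues are those of $S$. By the centre-unstable manifold theorem \cite{Vander}, there is a locally invariant $C^3$ curve $y=Y(u)=O(u^2)$ that contains every solution staying sufficiently close to $0$ for all $t\le0$. On this curve $\dot y=Y'(u)\dot u=O(|u|^3)$, so \eqref{eq:taylor} gives $Y(u)=u^2\hat y+O(|u|^3)$. After decreasing $r_0$ again, its two halves lie in $\cC^\pm$, where $\dot u>0$. The half $u>0$ is the orbit $z^+$. Solutions in the other half leave a fixed neighbourhood of $0$ in backward time. This proves ii).
\end{proof}

\subsection{Closing the loop}
We first connect the two horns by a motion, without asking that its input come from a potential.

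\begin{lemma}\label{lem:connect}
Suppose that the method is not Hamiltonian. For all sufficiently small $r>0$ and every $\Delta_0>0$, there are a motion on $[0,T]$ and times $0<t_1<t_2<T$ such that:
\begin{enumerate}
\item $z(0)$ is the point of $z^+$ in $\cC^+$ with $u=r$, while $z(T)\in\cC^-$ and $-3r/2<u(T)<-r/2$;
\item $\dot u>0$ on $[0,t_1]\cup[t_2,T]$, and $\|q\|>2r$ on $[t_1,t_2]$;
\item the mismatch $\Delta=F_0(q(0))+W-F_0(q(T))$ satisfies $|\Delta|<\Delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call motion under zero input \emph{coasting}. It adds no ascent. By Assumption~\ref{ass:basic}.i), a coasting state tends to $0$, eventually at an exponential rate, so the position converges. If the initial state $s$ is small, the distance travelled is $O(\|s\|)$. Note also that motions can be translated in $q$. We use four kinds of pieces.

\emph{Departure.} Follow $z^+$ from $u=r$ to $u=3r$, and then coast. The state at the switch is $O(r^2)$, so the coasting takes place in $\{u\ge3r-O(r^2)\}$.

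\emph{Arrival.} With the notation \eqref{eq:hat}, fix $\tau$, independently of $r$, such that $|(e^{\tau J}\hat s,0)|_*<\theta/2$. Starting at rest, apply the input $9r^2\hat g$ for a time $\tau$. The position moves by $O(r^2)$, the ascent is $O(r^4)$, and the final state is
\[
9r^2(\hat s-e^{\tau J}\hat s)+O(r^4).
\]
Translate this motion so that it ends at $q=(9r^2\hat x,-3r)$. For small $r$ it then ends in $\cC^-$. From there, follow $X_{F_0}$ until $u=-r$.

\emph{Climb.} On the horns, $F_0=-u^3/3+O(u^4)$. The departure and the arrival alone therefore have mismatch $-w$, where $w=18r^3+O(r^4)$. By Lemma~\ref{lem:willems}, some motion from rest has an ascent $W_1>0$. Take $r$ so small that $0<w<W_1$. Run that motion until its ascent equals $w$, and then coast. The path is bounded, and we translate it into $\{\|q\|>3r\}$.

\emph{Transport.} Given $v\in\R^d$ and a small $\eta>0$, start at rest, apply the input $g=-\eta M^{-1}v$ for a time $1/\eta$, and then coast. Since $J$ is stable, $s=O(\eta)$ throughout. While the input is on,
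\[
\frac{\mathrm{d}}{\mathrm{d}t}\bigl(q-CJ^{-1}s\bigr)=-Mg+O(\|s\|^2+\|g\|^2)=\eta v+O(\eta^2).
\]
Thus the position follows the segment from $q(0)$ to $q(0)+v$ with an error $O(\eta)$, and the ascent is $O(\eta)$.

Choose two polygonal paths in $\{\|q\|>2r\}$. The first joins the limit position of the departure to the start of the climb. The second joins the limit position of the climb to the start of the arrival. Apply in succession the inputs of the departure, the transports along the first path, the climb, the transports along the second path, and the arrival. Cut off each coasting phase after a finite time.

If these times are long enough, each piece starts so close to rest that it follows its model as closely as we wish, up to a translation of size $O(\eta)$. To arrange this, choose the times in reverse order and use continuous dependence on initial data. Let $t_1$ be the time of the switch in the departure, and $t_2$ the end of the constant input in the arrival. For small $\eta$ and long coasting times, i)--iii) hold.
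\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
Fix $r$ so small that Lemma~\ref{lem:connect} applies and that $\|q\|<2r$ at all points of the horns with $|u|\le3r/2$. Shift time so that $z^+(0)$ has $u=r$. Let $\vartheta(u)$ be a cutoff equal to $1$ for $u\le-r/2$ and to $0$ for $u\ge-r/4$, and consider
\[
F_1=F_0+\Delta\,\vartheta(u).
\]
Its gradient differs from that of $F_0$ only where $-r/2\le u\le-r/4$. By compactness, there is $\Delta_0>0$ such that, for $|\Delta|<\Delta_0$, we have $\partial_uF_1<0$ away from the origin and $X_{F_1}$ still points into $\cC^-$. Orbits of $X_{F_1}$ in $\cC^-$ then remain there and tend to $0$, with $\dot u>0$.

Take the motion of Lemma~\ref{lem:connect} for this $\Delta_0$. Its properties i)--iii) persist under approximation. By Lemma~\ref{lem:generic}, we may thus assume that its input $g$ is smooth and ordinary and that $q$ is an embedding of $[0,T]$. We keep all of these properties during the following bounded, $L^1$-small changes of $g$.

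First, we make $g$ equal to $\nabla F_0$ along $z^+$ near $t=0$, and make its last coordinate negative near $t=T$. Second, we remove the zeros of $g$ by a generic perturbation in $(0,T)$, which is possible as $d\ge2$. Third, we replace $g$ by the feedback
\[
(1-\chi_0(t))g(t)+\chi_0(t)\nabla F_0(q),
\]
where the cutoff $\chi_0$ equals $1$ near $T$ and is supported very close to $T$. This creates no zeros, because the last coordinate remains negative.

Let $\Delta$ be the mismatch of the resulting motion. Extend the motion by $z^+$ for $t\le0$, and by the orbit of $X_{F_1}$ for $t\ge T$. We obtain a smooth motion on $\R$ whose input never vanishes, with $g=\nabla F_1(q)$ for $t\notin(0,T)$. Both tails lie in $\{\|q\|<2r\}$, and along them $u$ increases strictly through $(0,r]$ and $[u(T),0)$, respectively. On $[0,t_1]$ we have $u\ge r$, on $[t_2,T]$ we have $u\le u(T)$, and in between $\|q\|>2r$. Hence $q$ is an injective immersion of $\R$ that avoids $0$.

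It remains to find the potential. Let
\[
h(t)=F_0(q(0))+\int_0^t\langle g,\dot q\rangle\dd t'.
\]
By the choice of $\Delta$, we have $h(t)=F_1(q(t))$ for $t\notin(0,T)$. Take a tubular neighbourhood of the arc $q((-1,T+1))$ that meets $\Gamma$ only in this arc, and define there
\[
F_2(q(t)+v)=h(t)+\langle g(t),v\rangle,\qquad v\perp\dot q(t).
\]
Since $\dot h=\langle g,\dot q\rangle$, we have $\nabla F_2(q(t))=g(t)$. Let $\chi_1$ be a cutoff with compact support in the tube that equals $1$ near $q([0,T])$, and put $G=F_1+\chi_1(F_2-F_1)$. At the points $q(t)$ of the tube with $t\notin[0,T]$, the function $F_2-F_1$ vanishes together with its gradient. Therefore $\nabla G(q(t))=g(t)\ne0$ for all $t$, and the motion is an orbit of $X_G$. Finally, $G=F_1=F_0$ near $0$.
\end{proof}

\subsection{Stability of the loop}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $U$ be as in Lemma~\ref{lem:local}, open and so small that $X_G=X_{F_0}$ on it. For small $\rho>0$, the set $\cC^-\cap\{u>-\rho\}$ is open, forward invariant and contained in $U$. The points whose forward orbits enter it form an open set $\mathcal B\supset\Lambda\setminus\{0\}$. Let $N\subset\mathcal B\cup U$ be a compact neighbourhood of $\Lambda$. By compactness, there is $T_0$ such that every orbit starting in $N\setminus U$ lies in $U$ at all times $t\ge T_0$.

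We claim that a solution which lies in $N$ for all $t\le0$ lies in $\Lambda$. If it is outside $U$ at some time $t'\le0$, then it is in $U$ at all times $t\le t'-T_0$. So in any case it is in $U$ for all sufficiently negative times, and the claim follows from Lemma~\ref{lem:local}.ii).

Let $\eta>0$ be so small that the closed $\eta$-neighbourhood of $\Lambda$ lies in $N$. Suppose that there are points $z_j\to\Lambda$ whose orbits first reach distance $\eta$ from $\Lambda$ at times $t_j$. Since $\Lambda$ is compact and invariant, $t_j\to\infty$. A limit point of $\phi_{t_j}(z_j)$ then has distance $\eta$ from $\Lambda$ and a backward orbit in $N$, contradicting the claim.

So the forward orbits from a small open neighbourhood of $\Lambda$ stay within distance $\eta$. Let $\mathcal O$ be their union. If the convergence to $\Lambda$ failed to be uniform on $\mathcal O$, there would be $z_j\in\mathcal O$ and $t_j\to\infty$ with $\phi_{t_j}(z_j)$ bounded away from $\Lambda$. This contradicts the claim in the same way.
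\end{proof}

\subsection{Removing the other stationary points}
\begin{proof}[Proof of Lemma~\ref{lem:global}]
Since $\partial_uF_0=-\|q\|^2$, the map $(x,u)\mapsto(x,F_0)$ is a homeomorphism of $\R^d$, and a diffeomorphism away from $0$. Consider the cylinders
\[
Z_j=\{\|x\|\le ja,\ |F_0|\le jb\},\qquad j=1,2.
\]
Choose first $a$ and then $b$ small. Then $G=F_0$ near $Z_2$. By Lemma~\ref{lem:local}.i), the set $\Gamma\cap Z_2$ is a graph $x=\zeta(F_0)$, where $\|\zeta\|<a$ and $\zeta$ is smooth away from $0$.

Let $\chi$ be a cutoff supported in the interior of $Z_1$ and equal to $1$ near $0$. There is $\mu_0>0$ such that
\begin{equation}\label{eq:tilt}
\partial_u(G-\mu u\chi)=-\|q\|^2-\mu\,\partial_u(u\chi)<0\quad\text{on }Z_2,\qquad0<\mu\le\mu_0.
\end{equation}
Put $\tilde G=G-\mu_0u\chi$. Then $(x,\tilde G)$ are smooth coordinates on $Z_2$, and they agree with $(x,F_0)$ outside the interior of $Z_1$. Choose a smooth function $\tilde\zeta$ with $\|\tilde\zeta\|<a$ that equals $\zeta$ outside $(-b,b)$. Replacing $\Gamma\cap Z_2$ by the graph $x=\tilde\zeta(\tilde G)$ gives a smooth embedded circle $\tilde\Gamma$. It agrees with $\Gamma$ outside $Z_1$, and $\nabla\tilde G\ne0$ on it. By Lemma~\ref{lem:circle},
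\begin{equation}\label{eq:quad}
\tilde G=m+\tfrac12\|\Theta\|^2
\end{equation}
on an open neighbourhood $\tilde U$ of $\tilde\Gamma$, for a constant $m$ and a diffeomorphism $\Theta$ that is the identity outside a compact set.

We enlarge the set where \eqref{eq:quad} holds. In the coordinates $(x,\tilde G)$, consider the vector field $(\tilde\zeta(\tilde G)-x,\,0)$, multiplied by a cutoff that equals $1$ on $Z_1$ and is supported in the interior of $Z_2$. Its flow preserves $\tilde G$, fixes $\tilde\Gamma$, and after a long time maps $Z_1$ into $\tilde U$. Composing $\Theta$ with this flow map, we may assume that \eqref{eq:quad} holds near $\tilde\Gamma\cup Z_1=\Gamma\cup Z_1$.

Now define
\[
F^\mu=\tfrac12\|\Theta\|^2+(\mu_0-\mu)u\chi.
\]
Near $\Gamma\cup Z_1$ this equals $G-\mu u\chi-m$. For $0<\mu\le\mu_0$ it has no stationary points on $\Gamma\cup Z_1$, by \eqref{eq:tilt} and Proposition~\ref{prop:loop}. Outside $Z_1$ it equals $\frac12\|\Theta\|^2$. So its only stationary point is the non-degenerate minimum $q_*=\Theta^{-1}(0)$.
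\end{proof}

\subsection{The trap}\label{app:trap}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the method is Hamiltonian and has a trap. Take $\varepsilon=\delta$, $q_0=0$, exact gradients and constant steps tending to $0$. The iterates remain in $K$, so the solution of
\[
\dot s=A(s,\nabla F(q)),\qquad\dot q=B(s)-\delta\nabla F(q),\qquad z(0)=0,
\]
remains in $K$ for all $t\ge0$. Its state $s$ is that of a motion from rest with input $\nabla F(q(t))$, and this motion has $W\le0$. Hence
\[
F(q(T))-F(0)=W-\delta\int_0^T\|\nabla F(q)\|^2\dd t\le-\delta^3T
\]
for all $T$, which is impossible on a compact set.

Now suppose that the method is not Hamiltonian. Choose $\mathcal O$ as in Lemma~\ref{lem:stable}, so small that $X_G=X_{F^0}$ and $q\ne q_*$ on $\mathcal O$. Let $K\subset\mathcal O$ be a compact neighbourhood of $\Lambda$. Let $\psi\ge0$ be smooth, zero near $\Lambda$ and positive on $\partial K$, and define on $\mathcal O$
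\[
V_0(z)=\int_0^\infty e^t\psi(\phi_t(z))\dd t.
\]
By Lemma~\ref{lem:stable}, the integrand vanishes for all large $t$, uniformly in $z$. Thus $V_0$ is smooth. The same lemma shows that $V_0=0$ near $\Lambda$. We also have
\begin{equation}\label{eq:lyap}
\langle\nabla V_0,X_G\rangle=-V_0-\psi\le-V_0.
\end{equation}
Since $V_0>0$ on $\partial K$, we can rescale $\psi$ so that $V_0\ge3$ there. The compact set $K_1=\{z\in K:V_0(z)\le1\}$ then lies in the interior of $K$.

Let $z\in K_1$, $\|Y-X_G(z)\|\le\eta$ and $0\le\alpha\le\eta$. If $\eta$ is small enough, then $z+\alpha Y\in K$, and \eqref{eq:lyap} gives
\[
V_0(z+\alpha Y)\le(1-\alpha)V_0(z)+c\alpha\eta\le1,
\]
where $c$ depends only on $V_0$, $X_G$ and $K$. Fix such an $\eta$. A step of \eqref{eq:scheme} has this form with $Y=(A(s_k,g_k),\,B(s_{k+1})-\varepsilon g_k)$. For $F=F^\mu$ and under the conditions of Definition~\ref{def:trap}.iii), this vector is within $O(\mu+\delta)$ of $X_G(z_k)$, uniformly for $z_k\in K$. So for small $\mu$ and $\delta$, the iterates cannot leave $K_1$.

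Fix such a $\mu>0$. The set $K_1$ contains a neighbourhood of $0\in\Lambda$, and $\nabla F^\mu$ does not vanish on $K$. After decreasing $\delta$, we have a trap.

We finally prove \eqref{eq:prob}. By \eqref{eq:lyap}, we may assume that $\mu$ was chosen so that $\langle\nabla V_0,X_F\rangle\le0$ on $K\cap\{V_0\ge1\}$. Let $V$ be the composition of $V_0$ with a non-decreasing cutoff that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and set $V=1$ outside $K$. Then $V$ is smooth with bounded derivatives, $V(z_0)=0$, and $\langle\nabla V,X_F\rangle\le0$ everywhere.

Let $\tau$ be the first index with $V(z_\tau)=1$. For $k<\tau$ we have $z_k\in K$. Since $A$ is affine in $g$,
\[
\|s_{k+1}-s_k\|\le c\alpha_k(1+\|g_k-\nabla F(q_k)\|).
\]
Let $\tilde B$ be smooth, compactly supported and equal to $B$ on the projection of $K$ to $\R^n$. Then
\[
V(z_{k+1})=V\bigl(s_{k+1},\,q_k+\alpha_k\tilde B(s_{k+1})\bigr),
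\]
because both sides equal $1$ if $s_{k+1}$ is outside that projection. Taylor's formula gives, for $k<\tau$,
\begin{align*}
V(z_{k+1})\le V(z_k)&+\alpha_k\bigl\langle\nabla V(z_k),\,(A(s_k,g_k),B(s_k))\bigr\rangle\\
&+c\alpha_k^2\bigl(1+\|g_k-\nabla F(q_k)\|^2\bigr).
\end{align*}
The inner product has conditional expectation $\langle\nabla V,X_F\rangle(z_k)\le0$. Therefore
\[
\mathbb{P}(\tau\le k)\le\E[V(z_{k\wedge\tau})]\le c(1+\sigma^2)\sum_j\alpha_j^2,
\]
and \eqref{eq:prob} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overshoot}]
A solution as in the statement is a motion from rest with $W>0$, so there is a trap by Lemma~\ref{lem:willems} and Theorem~\ref{thm:main}. Conversely, a method with a trap is not Hamiltonian, and we may take $G$ from Proposition~\ref{prop:loop}. Start at rest at $q=(0,u)$ with $u>0$ small, where $G=-u^3/3<0$. By Lemma~\ref{lem:stable}, the $\omega$-limit set of this solution is a non-empty, closed, invariant subset of $\Lambda$. It therefore contains the origin, where $G=0$.
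\end{proof}

\subsection{Almost sure convergence}
Under Assumption~\ref{ass:problem}, the mean field
\[
\bar X(s,q)=\bigl(\E[A(s,\nabla f(q,\xi))],\ B(s)-\varepsilon\nabla F(q)\bigr)
\]
is locally Lipschitz continuous, and
\[
z_{k+1}=z_k+\alpha_k\bigl(\bar X(z_k)+U_k+b_k\bigr).
\]
Here $b_k=(0,B(s_{k+1})-B(s_k))$ tends to $0$ on bounded runs. The $U_k$ are martingale differences, which are uniformly bounded while $z_k$ stays in a given ball. By stopping at the exit from each ball of integer radius, we see that $\sum_k\alpha_kU_k$ converges almost surely on bounded runs.

By Proposition~4.1 and Theorem~5.7 in \cite{Benaim}, the set $\mathcal L$ of limit points of such a run is compact, invariant and \emph{internally chain transitive} for the flow $\bar\phi_t$ of $\bar X$. The last property means that for all $\eta,T>0$, any two points of $\mathcal L$ are the first and last terms of a sequence $z^0,\dots,z^N\in\mathcal L$ with $\|\bar\phi_{t_i}(z^i)-z^{i+1}\|<\eta$ for some $t_i\ge T$. To prove reliability, it suffices to show that $\nabla F=0$ on every such set. We do so with Lemma~\ref{lem:chain}.

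\begin{proof}[Proof of Theorem~\ref{thm:fading}]
A method that is not Hamiltonian has a trap. With exact gradients and $\alpha_k=\delta/(k+1)$, the trap shows that \eqref{eq:scheme} is unreliable for all $\varepsilon\in[0,\delta]$.

Now let the method be Hamiltonian, let $\varepsilon>0$, and let $\mathcal L$ be as above. The kinetic energy need not be continuous, so we replace it. Take $r$ larger than the suprema of $\|s\|$ and $\|\nabla f(q,\xi)\|$ over $(s,q)\in\mathcal L$ and $\xi$. Let $\varphi_r(s)\ge0$ be the supremum of the ascents from the state $s$ under inputs supported in the ball of radius $r$. It satisfies \eqref{eq:diss} for these inputs, and $\varphi_r(0)=0$ by Lemma~\ref{lem:willems}.

By Assumption~\ref{ass:fading}, the ascents from two states $s,\tilde s$ in the ball of radius $r$, under a common input of this kind, differ by at most
\[
r\ell\int_0^\infty ce^{-\lambda t}\dd t\ \|s-\tilde s\|,
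\]
where $\ell$ is a Lipschitz constant for $B$ on the ball of radius $c$. Hence $\varphi_r$ is finite and Lipschitz continuous on the ball of radius $r$.

Put $H=F+\varphi_r$. Along an orbit in $\mathcal L$, the state is driven by the law of $\nabla f(q(t),\xi)$, whose mean is $\nabla F(q(t))$. So \eqref{eq:diss} gives
\[
H(z(T))+\varepsilon\int_0^T\|\nabla F(q)\|^2\dd t\le H(z(0)).
\]
If $H$ is constant along a complete orbit in $\mathcal L$, then $\nabla F(q)=0$ along it. Fix $t$, and drive a second state by the same input, starting at rest at time $t-T$. The input has mean zero, so the ascent is zero and the state $\tilde s$ reached at time $t$ has $\varphi_r(\tilde s)=0$. By Assumption~\ref{ass:fading}, $\tilde s\to s(t)$ as $T\to\infty$. Hence $\varphi_r(s(t))=0$, and $H=F$ along the orbit. Lemma~\ref{lem:chain} now applies.
\end{proof}

\subsection{Clipped momentum}
\begin{proof}[Proof of Theorem~\ref{thm:clip}]
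We first check Assumption~\ref{ass:basic}. Under zero input, $\|p\|$ decreases strictly as long as $p\ne0$, and $J=-R'(0)$ is stable. The matrix $M=\Phi'(0)R'(0)^{-1}$ is $I/\gamma$ or $\Phi'(0)/\gamma$. The steering condition holds because $\Phi'(p)$ is invertible and the range of $\Psi$ contains an open set.

That i) implies ii) follows as in the previous proof. Assume ii). By Theorem~\ref{thm:main} and Lemma~\ref{lem:willems}, every motion from rest has $W\le0$.

Suppose that $\Psi(g_*)\ne g_*$ for some $g_*$. For small $\eta>0$ and small $p$, let $g(\eta,p)$ be the solution near $0$ of
\[
\eta\Psi(g_*)+(1-\eta)\Psi(g)=-R(p).
\]
Consider the constant input that gives weight $\eta$ to $g_*$ and weight $1-\eta$ to $g(\eta,p)$. Its mean $\bar g(\eta,p)$ satisfies
\[
\bar g(\eta,0)=\eta\bigl(g_*-\Psi(g_*)\bigr)+O(\eta^2).
\]
Fix $\eta$ so that this is non-zero. Since $\Phi$ is invertible near $0$, we can choose an arbitrarily small $p$ for which $\Phi(p)$ is a positive multiple of $\bar g(\eta,0)$. Then $\langle\bar g(\eta,p),\Phi(p)\rangle>0$. The motion from rest solves $\dot s=R(p)-R(s)$ and converges to $p$, because $R$ is strongly monotone near $0$. Its ascent tends to $+\infty$, a contradiction. Hence $\Psi=\mathrm{id}$.

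Next let $\ell:[0,1]\to\R^d$ be a smooth loop based at $0$. The state $p(t)=\ell(t/\eta)$, $0\le t\le\eta$, is produced by the input $g=-\dot p-R(p)$, and
\[
0\ge W=-\oint_\ell\langle\Phi(p),\mathrm{d}p\rangle+O(\eta).
\]
Letting $\eta\to0$ and reversing the loop shows that the integral vanishes. So $\Phi=\nabla\varphi$, where we take $\varphi(0)=0$. The Hessian $\Phi'$ is invertible everywhere and positive definite at $0$, and hence positive definite everywhere. Thus $\varphi$ is strictly convex with its minimum at $0$, and therefore coercive. This proves iii).

Finally, assume iii) and put $H=F+\varphi$, with $\varphi(0)=0$. Along the mean field with $\varepsilon=0$,
\[
\dot H=-\langle\Phi(p),R(p)\rangle\le0,
\]
with equality only at $p=0$. If $H$ is constant along an orbit, then $p\equiv0$, so that $\nabla F(q)=-\dot p-R(p)=0$ and $H=F$. Lemma~\ref{lem:chain} gives i).
\end{proof}

\section{Auxiliary results}\label{app:aux}
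The first lemma relies on three facts from differential topology \cite{Whitney}, \cite[Chapters 4 and 8]{Hirsch}. For $d\ge4$, any two smooth embeddings of $S^1$ in $\R^d$ are isotopic. Two tubular neighbourhood maps with the same core and homotopic normal framings are isotopic near the core. An isotopy of a compact submanifold, possibly with boundary, extends to a compactly supported isotopy of $\R^d$.

\begin{lemma}\label{lem:circle}
Let $d\ge4$, let $\tilde\Gamma\subset\R^d$ be a smooth embedded circle, and let $\tilde G$ be smooth with $\nabla\tilde G\ne0$ on $\tilde\Gamma$. Then $\tilde G=m+\frac12\|\Theta\|^2$ near $\tilde\Gamma$, for some $m\in\R$ and some diffeomorphism $\Theta$ of $\R^d$ that is the identity outside a compact set.
\end{lemma}

\begin{proof}
Take $m<\min_{\tilde\Gamma}\tilde G$ and put $\rho=\sqrt{2(\tilde G-m)}$ near $\tilde\Gamma$. Parametrize $\tilde\Gamma$ by $\ell(t)$, $t\in\R/2\pi\mathbb Z$. A generic small perturbation $Y(t)$ of $\nabla\rho(\ell(t))$ is nowhere tangent to $\tilde\Gamma$ and satisfies $\langle\nabla\rho,Y\rangle>0$. Define
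\[
e(t,v)=\frac{(\cos t,\sin t,v)}{\sqrt{1+\|v\|^2}},\quad v\in\R^{d-2},\qquad\ell_1(t)=\rho(\ell(t))\,e(t,0).
\]
Then $\ell_1$ is an embedded circle with the normal framing $\mathfrak f=(e_3,\dots,e_d,e(t,0))$. Let $\Theta_1$ be a compactly supported diffeomorphism with $\Theta_1\circ\ell=\ell_1$.

Complete $Y$ to a normal framing $(n_1,\dots,n_{d-2},Y)$ of $\ell$. This is possible because orientable bundles over a circle are trivial. Since $d-2\ge2$, every loop in $GL(d-1)$ is homotopic to a loop in $O(d-2)$. We can therefore choose the $n_i$ so that $\Theta_1$ carries this framing to one homotopic to $\mathfrak f$. Put
\[
\iota(t,v,w)=\ell(t)+\sum_iv_in_i(t)+wY(t),\qquad\iota_1(t,v,w)=\rho(\iota(t,v,w))\,e(t,v).
\]
On the core $v=0$, $w=0$, the vector $\partial_w\iota_1$ is a positive multiple of $e(t,0)$, and $\partial_{v_i}\iota_1$ equals $\rho e_{i+2}$ plus a multiple of $e(t,0)$. So $\iota_1$ is a tubular neighbourhood map for $\ell_1$, with a framing homotopic to $\mathfrak f$. The same is true of $\Theta_1\circ\iota$. Hence there is a compactly supported diffeomorphism $\Theta$ with $\Theta\circ\iota=\iota_1$ near the core. It satisfies $\|\Theta\|=\rho$ near $\tilde\Gamma$.
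\end{proof}

The second lemma is a variant of Proposition~6.4 in \cite{Benaim}.

\begin{lemma}\label{lem:chain}
Let $F$ be smooth, and let $\mathcal L\subset\R^{n+d}$ be compact, invariant and internally chain transitive for a flow $\bar\phi_t$. Let $H:\mathcal L\to\R$ be continuous and non-increasing along orbits. Suppose that $\nabla F(q)=0$ and $H=F(q)$ along every complete orbit in $\mathcal L$ on which $H$ is constant. Then $\nabla F(q)=0$ on $\mathcal L$.
\end{lemma}

\begin{proof}
It suffices to show that $H$ is constant. If it is not, Sard's theorem gives a regular value $h$ of $F$ with $\min H<h<\max H$. Let $\mathcal L_h=\mathcal L\cap\{H\le h\}$. Every orbit from $\mathcal L_h$ eventually has $H<h$. Otherwise $H=h$ on its $\omega$-limit set, which consists of complete orbits, and $h$ would be a critical value of $F$.

By compactness and monotonicity, there are $T,\eta>0$ such that $H(\bar\phi_t(z))\le h-\eta$ for all $z\in\mathcal L_h$ and $t\ge T$. Since $H$ is uniformly continuous, no chain with times at least $T$ and sufficiently small jumps can leave $\mathcal L_h$. This contradicts chain transitivity.
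\end{proof}

\end{document}
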